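# Layer-by-Layer Learning Rates Can Make Nesterov Momentum Diverge

Claude

*Autonomous unpublished manuscript*

## Abstract

Large-batch optimizers give each layer its own learning rate. The analysis of Huo, Gu and Huang suggests limiting that rate by the layer's own Lipschitz constant and gradient variance factor. We show that these limits do not guarantee convergence of mini-batch Nesterov momentum on smooth non-convex losses, whatever fixed safety factor is applied. For momentum $\beta$ close to one, we construct a finite-dimensional problem with two layers of parameters on which the loss tends to infinity along every sequence of mini-batches.

We then determine the worst-case stability threshold, up to universal constants, for all constant layer-wise rates, momentum values, batch sizes and depths. We assume that the layer-wise Lipschitz constants hold jointly, that the layer-wise variance bounds hold, and that each batch consists of distinct samples. Below the threshold we prove a convergence bound whose two terms are each attained in every layer, for long enough runs. When a low-noise layer runs near its largest safe rate, the safe rate of a noisy layer grows *quadratically* with the batch size over a range of ratio $1/(1-\beta)$. No finite warmup removes the instability, and it does not occur on convex losses with a minimizer.

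## 1. Introduction

Large-batch training relies on linear learning rate scaling, gradual warmup [2] and layer-wise learning rates [3], usually combined with momentum. Huo, Gu and Huang [1] proposed one explanation for all three techniques. They give layer $k$ a Lipschitz constant $L_k$ and a variance factor $M_k$. At batch size $B$, their analysis of mini-batch Nesterov's Accelerated Gradient (mNAG) leads to the limit

$$\gamma_k\le \frac{1-\beta}{8L_k}\min\Big\{1,\frac{B}{M_k}\Big\}.\tag{1}$$

This limit involves only layer $k$, and it is linear in $B$ until it saturates. Their theorem also restricts the average of the learning rates, but that condition is set aside in their corollaries and discussion.

Three questions determine how far this theory can be improved. (I) Can the condition that couples the layers be removed, so that a limit of the form (1) suffices? (II) Is the largest safe rate linear in the batch size? (III) What is the best possible convergence bound, and can warmup enlarge its range?

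We answer these questions for constant layer-wise rates, under the two assumptions of Section 2. Our contributions are the following.

1. We construct problems on which a fast, low-noise layer destabilizes a slow, noisy one, although both satisfy (1) with an arbitrarily large margin. The dimension does not depend on the number of iterations, and divergence occurs for every batch sequence.
2. We give an explicit index that decides worst-case stability up to a universal constant. In the stable range, we determine the coefficients of both the optimization term and the noise term for every layer.
3. We deduce the batch size dependence of the safe rates, which includes a quadratic regime. We also show that the cross-layer effect requires non-convexity and survives every finite warmup.

## 2. Preliminaries and Challenges

**Layer-Wise Momentum Method:** We minimize $f=\frac1n\sum_{i=1}^n f_i$, where the $f_i$ are continuously differentiable. The parameters are split into $K$ blocks, called layers, and $\nabla_k$ is the gradient in layer $k$. Starting from $v_0=w_0$, mNAG performs

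$$(v_{t+1})_k=(w_t)_k-\frac{\gamma_k}{B}\sum_{i\in I_t}\nabla_kf_i(w_t),\qquad w_{t+1}=v_{t+1}+\beta(v_{t+1}-v_t).\tag{2}$$

Here $\gamma_k>0$, $\beta\in[0,1)$, and the $I_t$ are independent, uniformly random sets of $B$ distinct indices. We write

$$a=1-\beta,\qquad \Delta=f(w_0)-\inf f.$$

A *finite warmup* replaces $\gamma_k$ at step $t$ by $\alpha_t\gamma_k$. The factors $\alpha_t\in(0,1]$ are fixed in advance and equal $1$ from some step $T_w$ on.

**Assumption 1 (Joint Layer-Wise Lipschitz Gradient).** *The function $f$ is bounded below, and for all $w,w'$,*

$$\sum_{k}\frac{\|\nabla_kf(w)-\nabla_kf(w')\|^2}{L_k}\le\sum_kL_k\|(w-w')_k\|^2 .$$

**Assumption 2 (Layer-Wise Variance).** *There are $M_k>0$ and $M\ge0$ such that, for all $w$ and $k$,*

$$\frac1n\sum_i\|\nabla_kf_i(w)-\nabla_kf(w)\|^2\le M_k\|\nabla_kf(w)\|^2+M .$$

Assumption 2 is that of [1], with $M=0$ allowed. Assumption 1 implies both smoothness assumptions of [1], with global constant $L_g=\max_kL_k$. Hence all our examples belong to their class. When every $L_k$ equals $L_g$, the two smoothness classes coincide.

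**Existing Layer-Wise Analysis:** Theorem 3 of [1] takes $\gamma_k=\gamma/L_k$ and $M_g\ge\max_kM_k$. It requires (1) and

$$\frac1K\sum_k\gamma_k\le\frac{a}{4L_g}\min\Big\{1,\frac a{\beta^2}\Big\}\min\Big\{1,\sqrt{B/M_g}\Big\}.\tag{3}$$

With $q_k=L_k^{-1}/\sum_lL_l^{-1}$ and $\kappa=\max_kL_g/L_k$, it states that

$$\frac1T\sum_{t<T}\sum_kq_k\,\mathbb E\|\nabla_kf(w_t)\|^2\le\frac{8a\Delta}{T\gamma\sum_kL_k^{-1}}+\frac{M\gamma}{aB}\Big(4+2\kappa+\frac{2\kappa}a\Big).\tag{4}$$

In [1], $L_k$ controls only moves within layer $k$, and this is not enough for (4). Take $K=\ell^2$ scalar layers, no noise, and

$$f(w)=\tfrac12(w_1+\dots+w_\ell)^2+\tfrac\ell2\sum_{k>\ell}w_k^2 .$$

In the sense of [1], $L_k=1$ for $k\le\ell$, and $L_k=L_g=\ell$ otherwise. The choice $\beta=0$, $\gamma=1/8$ satisfies (1) and (3). Yet each step multiplies $w_1+\dots+w_\ell$ by $1-\ell/8$, so the method diverges for $\ell>16$. The cause is an unjustified factor $1/K$ in the bounds on $C_2$ and $C_4$ in the appendix of [1]. Assumption 1 excludes this example, and the instability studied below is unrelated to it.

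**Other Related Analyses:** The non-convex momentum bounds of [4, 5] use a single rate. In our normalization, the heavy-ball bound of [5] requires $\gamma L=O(a^2)$. Instability and non-acceleration of stochastic momentum are known on quadratic problems [6, 7, 8]. Andreyev et al. [9] derive batch-dependent thresholds by linearizing at a minimizer. Wang et al. [10] find a superlinear batch dependence of Nesterov's critical rate for a single learning rate, where it enlarges the stable range relative to heavy ball. Our quadratic regime is instead a restriction imposed by another layer. By Theorem 4 below, convex models satisfying our assumptions cannot exhibit it.

The closest lower bounds are those of Drori and Shamir [11] for SGD without momentum. We borrow their idea of letting each noise vector lift the iterate onto a plateau. Their construction uses a new coordinate at every step. Prescribing a rotating trajectory and then interpolating a function is inspired by the heavy-ball cycles of [12].

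## 3. Cross-Layer Instability and Sharp Convergence Analysis

### 3.1. A Stability Index

Define the normalized rates

$$\eta_k=\gamma_kL_k,\qquad\eta_*=\max_k\eta_k,\qquad\omega_k=\sqrt{\eta_k\eta_*}.$$

Each layer has a descent coefficient, a noise coefficient and an amplification factor:

$$D_k=\frac{a\,\eta_k}{a^2+\omega_k},\qquad N_k=\frac{\eta_k^2\,(a^2+\eta_*)}{(a^2+\omega_k)^2},\qquad \Lambda_k=\frac{a^2+\eta_*}{a^2+\omega_k}\ge1 .$$

They satisfy $N_k/D_k=\eta_k\Lambda_k/a$. The *stability index* is

$$S=\max_k\ \frac{\eta_k}{a}\Big(1+\Lambda_k\frac{M_k}{B}\Big).\tag{5}$$

If every $\Lambda_k$ were $1$, a bound on $S$ would be equivalent to (1) up to a constant. The factor $\Lambda_k$ measures the influence of the fastest layer on layer $k$.

**Difficulties of the Construction:** When $M=0$, a layer can be noisy only while its gradient is large. A large gradient normally lowers the loss faster than the noise raises it. We overcome this with two devices.

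(I) A *rotor* uses one coordinate of the fastest layer to turn the gradient of layer $j$ around a circle. Momentum averages the turning gradient out. A gradient of norm $G$ then lowers the loss by only about $D_jG^2$ per step.

(II) A *ratchet* converts batch noise of norm $\sigma$ in layer $k$ into a loss increase of about $N_k\sigma^2$. It then returns to its starting position and keeps the increase, so finitely many ratchets suffice for an infinite run. The name comes from Feynman's ratchet between two temperatures [16].

The rotor permits $\sigma^2\approx M_jG^2/B$ in layer $j$. The loss therefore grows once $N_jM_j/B$ is much larger than $D_j$. Appendix B makes this outline rigorous.

### 3.2. Divergence and Convergence Guarantees

Throughout, $c$ and $C$ denote positive universal constants. In particular, they do not depend on $K$, $\beta$, $B$ or the dimension. In the examples, the construction chooses the layer dimensions and the starting point.

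**Theorem 1 (Divergence of mNAG).** *There is a universal $C$ with the following property. Fix any $K,\beta,B$ and $(\gamma_k,L_k,M_k)_{k\le K}$ with $S\ge C$, and any $n\ge2B$. Then some finite-dimensional problem with $n$ samples satisfies Assumptions 1 and 2 with $M=0$ and has, for every sequence of batches,*

$$\liminf_{t\to\infty}\frac{f(w_t)}t>0\qquad\text{and}\qquad\inf_{t\ge0}\|\nabla f(w_t)\|>0 .$$

*Such a problem also exists for each prescribed finite warmup.*

The same index is sufficient for convergence.

**Theorem 2 (Convergence of mNAG).** *Under Assumptions 1 and 2, if $S\le2^{-19}$, then for every $T\ge1$,*

$$\frac1T\sum_{t<T}\sum_k\frac{D_k}{L_k}\,\mathbb E\|\nabla_kf(w_t)\|^2\le 2^{10}\,\frac{\Delta}{T}+2^{19}\,\frac MB\sum_k\frac{N_k}{L_k}.\tag{6}$$

Neither term can be reduced by more than a constant, even for a single layer and its best iterate.

**Theorem 3 (Tightness in Every Layer).** *Fix parameters with $\eta_*\le a$, a layer $j$, and $n\ge2B$. For each statement below, some finite-dimensional problem satisfies Assumptions 1 and 2 and has the stated property for every sequence of batches.*

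*(i) Given $\Delta_0>0$ and $T\ge1/D_j$, the initial gap is at most $\Delta_0$, and*

$$\frac{D_j}{L_j}\|\nabla_jf(w_t)\|^2\ge c\,\frac{\Delta_0}T\quad\text{for all }t<T .$$

*(ii) Given $M>0$, the initial gap is finite but not prescribed, and*

$$\frac{D_j}{L_j}\|\nabla_jf(w_t)\|^2\ge c\,\frac MB\sum_k\frac{N_k}{L_k}\quad\text{for all }t\ge0 .$$

For convex losses, a standard Lyapunov argument removes the factor $\Lambda_k$.

**Theorem 4 (Convex Losses).** *Let Assumptions 1 and 2 hold with $M=0$, and let $f$ be convex with a minimizer. If $\eta_k(1+M_k/B)\le a/2$ for all $k$, then $\sum_{t\ge0}\mathbb E\|\nabla f(w_t)\|^2<\infty$.*

### 3.3. Discussions About the Bounds

**Equal Normalized Rates.** If $\gamma_k=\gamma/L_k$, then $\Lambda_k=1$. Under Assumption 1, Theorem 2 then needs only (1) with a smaller constant. It bounds the left side of (4) by

$$C\Big(\frac a\gamma+\frac1a\Big)\frac{\Delta}{T\sum_kL_k^{-1}}+C\,\frac{M\gamma}{aB}.$$

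Condition (3) disappears, and so does the factor $\kappa/a$ in the noise term. By Theorem 3, both remaining terms are of optimal order.

**Unequal Normalized Rates.** If $\eta_*\le a^2$, then $\Lambda_k\le2$ and the layers can be tuned separately. This cap has the best possible order. Indeed, fix $\eta_*$, set $\eta_k=\epsilon aB/M_k$, and let $M_k\to\infty$. Then the $k$-th term of (5) tends to $\epsilon(1+\eta_*/a^2)$. So the scale $(1-\beta)^2$ in (3) becomes necessary once rates are adapted to arbitrary variance factors.

## 4. Consequences for Three Large-Batch Techniques

### 4.1. Why Not Tune Each Layer Separately?

**Corollary 1 (No Safety Factor Suffices).** *Let $\epsilon\in(0,1)$ and $a\le c\epsilon^2$. Take two layers with $L_1=L_2=1$, $M_1=B$, $M_2=B/a$ and $M=0$. Set*

$$\gamma_k=\epsilon\,\frac{a}{L_k}\min\Big\{1,\frac B{M_k}\Big\}.$$

*Then the divergence of Theorem 1 occurs. If $\epsilon\le2^{-20}$, lowering $\gamma_1$ to $\gamma_2$ gives $\sum_t\mathbb E\|\nabla f(w_t)\|^2<\infty$ on every problem with these constants.*

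*Proof.* We have $\eta_1=\epsilon a$ and $\eta_2=\epsilon a^2$. For $a\le\epsilon^2$,

$$S\ge\epsilon\Lambda_2=\epsilon\,\frac{a^2+\epsilon a}{a^2+\epsilon a^{3/2}}\ge\frac{\epsilon}{2\sqrt a},$$

so Theorem 1 applies. After $\gamma_1$ is lowered, $S\le2\epsilon$ and Theorem 2 applies. ∎

Thus the instability needs the noise of layer 2, but it can be cured by slowing layer 1.

### 4.2. Quadratic Learning Rate Scaling

**Corollary 2 (Largest Safe Rate).** *Define*

$$\bar\eta_k=\min\Big\{\frac{aB}{M_k},\ \frac{a^2}{\eta_*}\max\Big(\frac{aB}{M_k},\frac{B^2}{M_k^2}\Big)\Big\}.$$

*If $\eta_*\le ca$ and $\eta_k\le c\bar\eta_k$ for all $k$, then Theorem 2 applies. If $\eta_*\ge Ca$, or $\eta_k\ge C\bar\eta_k$ for some $k$, then Theorem 1 applies.*

*Proof.* The product $\eta_k\Lambda_k$ is within a factor $2$ of $\Gamma(\eta_k)$, where

$$\Gamma(\eta)=\max\big\{\eta,\ \min(\eta\eta_*/a^2,\sqrt{\eta\eta_*})\big\}.$$

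We have $\Gamma(\bar\eta_k)=aB/M_k$. Multiplying $\eta$ by $s>0$ multiplies $\Gamma(\eta)$ by a factor between $s$ and $\sqrt s$. The claims follow from (5). ∎

Suppose that a low-noise layer is held at $\eta_*=ca$. For another layer $k$, the safe values of $\gamma_kL_k$ have the following orders.

| Batch size | Suggested by (1) | Worst-case threshold |
|---|---|---|
| $B\le aM_k$ | $aB/M_k$ | $a^2B/M_k$ |
| $aM_k\le B\le M_k$ | $aB/M_k$ | $a(B/M_k)^2$ |
| $B\ge M_k$ | $a$ | $a$ |

The limit (1) is too large by a factor of up to $1/(1-\beta)$.

### 4.3. Warmup Does Not Move the Threshold

Theorem 2 uses no warmup, while Theorem 1 holds for every finite warmup. A finite warmup can therefore enlarge the worst-case threshold on $S$ by at most a universal factor. This statement concerns fixed constants $M_k$. It does not contradict the hypothesis in [1] that warmup helps because the variance factors change during training.

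## 5. Conclusion

Under joint layer-wise smoothness and layer-wise variance bounds, the index $S$ characterizes the worst-case stability of mNAG with constant rates, up to universal constants. The coefficients $D_k$ and $N_k$ give its sharp convergence bound. On non-convex losses, the safe rate of a layer depends on the rate of the fastest layer.

Our constants are not optimized, and our examples are synthetic functions rather than neural networks. As in [1], smoothness constants are imposed on the average loss only. Rates that depend on the iterates, such as those of LARS and CLARS, are not covered.

## Appendix A. Convergence Analysis of mNAG

In both appendices we multiply layer $k$ by $\sqrt{L_k}$. Assumption 1 then says that $f$ is bounded below and $1$-smooth, where *$L$-smooth* means that the gradient is $L$-Lipschitz. The rates become $\eta_k$, and the additive variance in layer $k$ becomes $\bar M_k=M/L_k$.

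Let $\hat g_t$ be the batch gradient. In a layer with rate $\eta$, set $m_0=0$ and $m_t=(v_{t-1}-v_t)/\eta$. Then (2) reads

$$m_{t+1}=\beta m_t+\hat g_t,\qquad w_{t+1}-w_t=-\eta(\beta m_{t+1}+\hat g_t)=-\eta\Big(\hat g_t+\sum_{i\le t}\beta^{t-i+1}\hat g_i\Big).\tag{7}$$

For any number $p$, substitution shows that

$$z_t:=w_t-\eta(p-1-\beta)m_t\quad\text{satisfies}\quad z_{t+1}-z_t=-\eta\big(p\,\hat g_t+(1-ap)m_t\big).\tag{8}$$

The choice $p=1/a$ gives the auxiliary sequence of [14, 4]. We choose a different $p$ in each layer and add a kinetic energy, as in [15].

**Proof of Theorem 2.** Set

$$p_k=\frac{a}{a^2+32\omega_k},\qquad r_k=1-ap_k,\qquad V_t=f(z_t)+\frac12\sum_k\eta_kr_k^2\|(m_t)_k\|^2 ,$$

where $z_t$ uses $p_k$ in layer $k$. Then $V_0=f(w_0)$ and $V_t\ge\inf f$.

Since $\omega_k\le\eta_*\le2^{-9}a$, we have $r_k/p_k=32\omega_k/a\le1/16$. Also $1/p_k\le a+1/16$, so $(1+\beta)/p_k\le2$. This gives $|p_k-1-\beta|\le p_k$.

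Condition on the past and drop the index $t$. Let $g=\nabla f(w)$. The variance $\sigma_k^2$ of $\hat g_k$ is at most $(M_k\|g_k\|^2+\bar M_k)/B$. Let $d$ be the mean increment of $z$, so that $d_k=-\eta_k(p_kg_k+r_km_k)$. Smoothness and (7) give

$$\mathbb EV_{t+1}-V_t\le\sum_k\eta_kA_k+\|z-w\|\,\|d\|+\frac12\|d\|^2+\frac12\sum_k(\eta_k^2p_k^2+\eta_kr_k^2)\sigma_k^2,\tag{9}$$

where

$$A_k=-p_k\|g_k\|^2-r_k(1-\beta r_k)\langle g_k,m_k\rangle-\frac{r_k^2}2(1-\beta^2)\|m_k\|^2+\frac{r_k^2}2\|g_k\|^2 .$$

Put $x_k=\sqrt{p_k}\,\|g_k\|$, $y_k=\sqrt a\,r_k\|m_k\|$ and $\mathcal D=\sum_k\eta_k(x_k^2+y_k^2)$. We have

$$1-\beta r_k=a(p_k+r_k)\le\tfrac{17}{16}ap_k,\qquad ap_k\le1,\qquad 1-\beta^2\ge a,\qquad r_k^2\le p_k/16 .$$

Therefore

$$A_k\le-x_k^2+\tfrac{17}{16}x_ky_k-\tfrac12y_k^2+\tfrac1{32}x_k^2\le-\tfrac18(x_k^2+y_k^2).$$

The last step uses $xy\le\frac45x^2+\frac5{16}y^2$ and $\frac1{16}xy\le\frac1{32}(x^2+y^2)$.

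For the error terms, $p_k\le1/a$ and $\omega_k^2=\eta_k\eta_*$ give

$$\|d\|^2\le\frac{2\eta_*}a\mathcal D,\qquad\|z-w\|^2\le\sum_k\frac{\eta_k^2p_k^2}{ar_k^2}\,y_k^2\le\frac{a}{2^{10}\eta_*}\mathcal D .$$

So the two middle terms of (9) sum to at most $(\sqrt2/32+2^{-9})\mathcal D\le\mathcal D/16$.

Finally, $\eta_kp_k\ge D_k/32$ and $\eta_k^2p_k^2+\eta_kr_k^2\le2^{10}N_k$. Hence

$$\mathbb EV_{t+1}-V_t\le-2^{-9}\sum_kD_k\|g_k\|^2+2^9\sum_kN_k\sigma_k^2\le-2^{-10}\sum_kD_k\|g_k\|^2+\frac{2^9}B\sum_kN_k\bar M_k,$$

because $N_kM_k/B\le SD_k\le2^{-19}D_k$. Taking expectations and summing over $t<T$ proves (6). ∎

**Proof of Theorem 4.** Let $w^\star$ be a minimizer, and assume $f(w^\star)=0$. Take $p=1/a$ in (8), so that $z_t=w_t+\frac\beta a(w_t-v_t)$. With $g=\nabla f(w_t)$, convexity and smoothness give

$$\langle g,w_t-w^\star\rangle\ge f(w_t)+\tfrac12\|g\|^2,\qquad\langle g,w_t-v_t\rangle\ge f(w_t)-f(v_t).$$

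Condition on the past. The hypothesis gives $\eta_k\mathbb E\|\hat g_k\|^2\le\frac a2\|g_k\|^2$. By smoothness, it follows that $\mathbb Ef(v_{t+1})\le f(w_t)$.

Let $Z_t=\frac a2\sum_k\|(z_t-w^\star)_k\|^2/\eta_k$. By (8),

$$\mathbb EZ_{t+1}-Z_t\le-\langle g,z_t-w^\star\rangle+\tfrac14\|g\|^2\le-\tfrac1af(w_t)+\tfrac\beta af(v_t)-\tfrac14\|g\|^2 .$$

So the nonnegative quantity $Z_t+f(v_t)/a$ decreases in expectation by at least $\frac14\|g\|^2$ at each step. Summing over $t$ finishes the proof. ∎

## Appendix B. Construction of the Hard Problems

We write $\delta x_t=x_{t+1}-x_t$. Layer $*$ is a layer with rate $\eta_*$, and it may coincide with the layers $j$ and $k$ below. We fix two smooth functions with values in $[0,1]$:

- a step $\theta$, equal to $0$ on $(-\infty,0]$ and to $1$ on $[1,\infty)$;
- a radial cutoff $\chi$, equal to $1$ on the unit ball and to $0$ outside radius $2$.

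### B.1. Interpolation

Call a family of triples $(w,g,f)$ *$L$-compatible* if every pair satisfies

$$\Big|f'-f-\tfrac12\langle g+g',w'-w\rangle\Big|\le\frac L4\|w'-w\|^2-\frac1{4L}\|g'-g\|^2.\tag{10}$$

**Lemma 1** ([13], Proposition 3.2 and Theorem 3.4). *The points, gradients and values of an $L$-smooth function are $L$-compatible. Conversely, every $L$-compatible family, finite or infinite, is interpolated by the $L$-smooth function*

$$\operatorname{conv}\Big(q+\frac L2\|\cdot\|^2\Big)-\frac L2\|\cdot\|^2,\qquad q(x)=\inf_{(w,g,f)}\Big\{f+\langle g,x-w\rangle+\frac L2\|x-w\|^2\Big\},$$

*where $\operatorname{conv}$ denotes the convex envelope.*

This interpolant is at least

$$\mu:=\inf_{(w,g,f)}\Big(f-\frac{\|g\|^2}{2L}\Big).\tag{11}$$

Indeed, $\mu+\frac L2\|\cdot\|^2$ is a convex minorant of $q+\frac L2\|\cdot\|^2$.

**Lemma 2 (Paths).** *Let $(w_t,g_t,f_t)$ be indexed by an interval of integers. Suppose that every subpath of $(w_t)$ has length at most twice the distance between its endpoints, that $\|\delta g_t\|\le3\|\delta w_t\|$, and that*

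$$\delta f_t=\tfrac12\langle g_t+g_{t+1},\delta w_t\rangle.\tag{12}$$

*Then the triples are $30$-compatible.*

*Proof.* Take $s<u$. Let $d=\|w_u-w_s\|$, and let $\ell\le2d$ be the length of the subpath. For $s\le t<u$ we have $\|g_t+g_{t+1}-g_s-g_u\|\le3\ell$. So the left side of (10) is at most $\frac32\ell^2\le6d^2$. Since $\|g_u-g_s\|\le6d$, the right side is at least $7.5d^2-0.3d^2$. ∎

In Lemmas 3–6 we assume $\eta_*\le a$. Thus $\eta_k\le\omega_k\le a\le1$ for all $k$.

### B.2. The Rotor

**Lemma 3.** *Fix a layer $j$ and $G>0$. Let $u=(\tau,y)\in\mathbb R\times\mathbb R^2$, with $\tau$ in layer $*$ and $y$ in layer $j$. There is a $30$-smooth function $E$ whose noise-free mNAG iterates $u_t$ are uniformly separated and satisfy*

$$\|\nabla_yE(u_t)\|=G,\qquad\|\nabla E(u_t)\|\le11G,\qquad E(u_t)-E(u_0)\ge-CG^2(1+D_jt).$$

*Proof.* If $\omega_j\le4a^2$, take $E$ linear in $y$ with slope $G$. By (7), the iterates move in a fixed direction, with steps between $\eta_jG$ and $\eta_jG/a$. The loss falls by at most $\eta_jG^2/a\le5D_jG^2$ per step.

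Now let $\omega_j>4a^2$. Put $P=\lceil\omega_j^{-1/2}\rceil$ and $H=10G\sqrt{\eta_j/\eta_*}$. Then $1\le\omega_jP^2\le4$ and $aP\le1$. Identify $\mathbb R^2$ with $\mathbb C$, and prescribe the gradients

$$g_t=\big(-Hb_t,\ Ge^{\mathrm i(t-P)_+/P}\big),\qquad b_t=\max\{aP,\ \min(1,2-t/P)\}.$$

Define points $u_t$ by (7) and values $E_t$ by (12), both starting from zero.

*Momentum bounds.* Write the momentum of $\tau$ as $-H\mu_t$, so that $\mu_{t+1}=\beta\mu_t+b_t$. Since $b_t\le aP+\mathbf 1_{t<2P}$, we have $0\le\mu_t\le3P$. Moreover $\mu_P=(1-\beta^P)/a\ge P/2$, because $aP\le1$. As $b_t\ge aP$, induction gives $\mu_t\ge P/2$ for all $t\ge P$.

For the momentum of $y$, separate the first $P$ gradients and sum the remaining geometric series. Its norm is at most

$$GP+\frac{2G}{|e^{\mathrm i/P}-\beta|}\le GP+\frac{2G}{\sin(1/P)}\le4GP .$$

*Compatibility.* For $t<P$ the gradient is constant. Hence $\delta g_t=0$, $\delta\tau_t>0$, and $|\delta y_t|/\delta\tau_t=\eta_jG/(\eta_*H)\le1$. For $t\ge P$,

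$$\delta\tau_t\ge\tfrac12\eta_*HP=5\omega_jGP,\qquad|\delta y_t|\le5\eta_jGP\le\delta\tau_t,\qquad\|\delta g_t\|\le\frac{11G}P\le3\,\delta\tau_t .$$

So the points are uniformly separated, and each subpath has length at most $\sqrt2$ times its increase in $\tau$. Lemmas 1 and 2 provide $E$.

*Loss.* Consider either $\tau$ or $y$, with its rate $\eta$ and gradient bound $G'\in\{H,G\}$. In both cases $\eta G'^2\le100\eta_jG^2$ and $\|m_t\|\le4G'P$. Its gradient changes by at most $G'/P$ per step, and its steps have length at most $5\eta G'P$. We use the identity

$$2\langle g_t,m_{t+1}\rangle=\|m_{t+1}\|^2-\beta^2\|m_t\|^2+\|g_t\|^2 .$$

Together with (7) and (12), it bounds the contribution of this variable to $-\delta E_t$ by

$$\frac{\eta\beta}2\big(\|m_{t+1}\|^2-\|m_t\|^2\big)+\eta a\|m_t\|^2+4\eta G'^2 .$$

Summing gives $-E_t\le C\eta_jG^2\big(P^2+t(aP^2+1)\big)$. The claim follows from $P^2\le4/\omega_j$, $\eta_j\le\omega_j\le a$ and $a\eta_j/\omega_j\le\frac54D_j$. ∎

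### B.3. The Ratchet

Fix a layer $k$, a number $\sigma>0$, and a finite set $\mathcal E$ of unit vectors in $\mathbb R^n$. Let $\zeta=(x,y)\in\mathbb R^n\times\mathbb R^n$, with $x$ in layer $*$ and $y$ in layer $k$. A *kick* in direction $e\in\mathcal E$ adds $-\sigma e$ to the gradient in $y$ for one step.

**Lemma 4 (One Kick).** *There are a compactly supported $C$-smooth function $\phi$, numbers $h\ge cN_k\sigma^2$ and $r>0$, and points $p_e$ with the following properties.*

- *$\phi=0$ within distance $r$ of the origin, and $\phi=h$ within distance $r$ of each $p_e$.*
- *If mNAG on $\phi$ starts at the origin and receives a single kick, in direction $e$ at time $0$, then $(\zeta_t,m_t)\to(p_e,0)$.*

*Proof.* We first build a planar trajectory $(X_t,Y_t)$ for the scalar kick $-\sigma$. Its true gradients are $g_t$ and its values are $\phi_t$, with $g_0=0$ and $\phi_0=0$. Since $\eta_k(a^2+\eta_*)\le(a^2+\omega_k)^2$, we have

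$$N_k\le\eta_k\min\{1,\ \eta_k(a^2+\eta_*)/a^4\}.\tag{13}$$

*Case $a>1/8$.* Take $g_t=0$ for all $t$, and $\phi_t=h:=\eta_k^2\sigma^2$ for $t\ge1$. Then $X_t=0$, and $Y_t\ge\eta_k\sigma$ for $t\ge1$. By (13), $h\ge cN_k\sigma^2$.

*Case $a\le1/8$.* Put $P=\lfloor1/(8a)\rfloor$, so that $P\ge1/(16a)$ and $\beta^{4P}\ge1/2$. Let

$$b_t=(P-|t-P|)_+/P^2 .$$

This sequence is supported in $0<t<2P$, has sum $1$, and satisfies $|\delta b_t|\le P^{-2}$. Prescribe $g_t=(-J_xb_t,\ J_yb_{t-2P})$, where

$$\begin{aligned}&J_y=\tfrac\sigma{16}\min\{1,\eta_kP^2\},&&J_x=0,&&\text{if }\eta_*\le a^2,\\&J_y=\tfrac\sigma{16}\min\{1,\eta_k\eta_*P^4\},&&J_x=J_y/(\eta_*P^2),&&\text{if }\eta_*>a^2.\end{aligned}$$

Define the positions by (7), including the kick, and the values by (12). Formula (7) gives

$$\begin{aligned}&\delta Y_t\ge\eta_k(\sigma/2-2J_y)\ge\eta_k\sigma/4&&(0\le t<4P),\\&\delta Y_t\ge\eta_k\beta^{t+1-4P}(\sigma/2-J_y)\ge0&&(t\ge4P),\\&0\le\delta X_t\le2\eta_*J_x&&(t\ge0),\\&\delta X_t\ge\eta_*J_x/2&&(2P\le t<4P).\end{aligned}$$

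We check the gradient condition of Lemma 2. For $t\ge4P$ the gradient is zero. If $\eta_*\le a^2$, then $\|\delta g_t\|\le J_y/P^2\le\delta Y_t$ for $t<4P$. If $\eta_*>a^2$, then

$$\|\delta g_t\|\le J_x/P^2\le\delta Y_t\quad(t<2P),\qquad\|\delta g_t\|\le J_y/P^2\le2\,\delta X_t\quad(2P\le t<4P).$$

For $t\ge4P$ the value is a constant $h$. By (12) and the choice of $J_x$ and $J_y$,

$$h\ge\frac{J_y\eta_k\sigma}4-2\eta_*J_x^2\ge\frac{J_y\eta_k\sigma}8\ge cN_k\sigma^2 .$$

The last inequality uses (13) and $P\ge1/(16a)$.

*All directions.* In either case, extend the planar data to negative $t$ by negating positions and gradients and keeping values. The extended family is $30$-compatible. In the first case this is immediate from (10). In the second case, both coordinates are nondecreasing along the whole path and (12) still holds, so Lemma 2 applies.

For $e\in\mathcal E$ and $t\ge0$, give the point $(X_te,Y_te)$ the gradient $g_t\otimes e$ and the value $\phi_t$. Consider two such triples, with directions $e$ and $e'$. Each of the two inequalities contained in (10) is affine in $\langle e,e'\rangle\in[-1,1]$. Both hold at $\pm1$, by the planar result. Hence they hold in between, and Lemma 1 gives a $30$-smooth interpolant $\phi$.

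The gradients along each trajectory eventually vanish. So the momentum tends to zero, and the position tends to a point $p_e\ne0$ with $\phi(p_e)=h$ and $\nabla\phi(p_e)=0$.

*Flattening.* Suppose that an $L$-smooth function $\psi$ and its gradient vanish at $p$. By the product rule, $\chi((\cdot-p)/r)\psi$ is then $CL$-smooth for every $r>0$.

Choose $r$ so small that the balls of radius $2r$ around $0$ and the $p_e$ are disjoint, and contain only trajectory points with zero gradient and the same value as the center. For each center $p$, subtract $\chi((\cdot-p)/r)(\phi-\phi(p))$ from $\phi$. Then multiply the result by $\chi(\cdot/r')$, with $r'$ large. These operations preserve the trajectory data and increase the smoothness constant by a universal factor. ∎

The next lemma makes this device reusable.

**Lemma 5 (Infinitely Many Kicks).** *Let $\varepsilon>0$, let $Q$ be a sufficiently large integer, and put $R=Q^7$. Add one coordinate $\tau$ in layer $*$. There is a $C$-smooth function $\Phi(\tau,\zeta)$ with bounded gradient and the following property.*

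*For each $t_0\ge0$ there is a starting point such that, if kicks occur exactly at the times $t_l=t_0+lR$, $l\ge0$, then*

$$\|\zeta_{t_l}\|<\varepsilon\quad\text{for all }l,\qquad\Phi(\tau_t,\zeta_t)\ge\frac{ht}{2R}-A\quad\text{for all }t .$$

*The kick directions in $\mathcal E$ are arbitrary, and $A$ depends neither on them nor on $t$.*

*Proof.* In this proof, $c_1$, $C_1$ and the constants in $O(\cdot)$ are independent of $Q$, $t_0$, the time and the kick directions.

Put $\nu=Q^{-4}$, $\lambda=Q^{-6}$ and $s_l=(\tau-lQ^3)/Q$. Let $\psi(\zeta)$ equal $\frac12\|\zeta\|^2$ for $\|\zeta\|\le Q$, and $Q\|\zeta\|-Q^2/2$ otherwise. Define

$$\Phi=\Phi_0+\lambda\psi(\zeta)-\frac{a\nu}{\eta_*}\tau,\qquad\Phi_0=\sum_{l\ge0}\Big[\theta(s_l+2)\,\phi(\zeta)+\theta(s_l-1)\big(h-\phi(\zeta)\big)\Big].$$

The $l$-th summand equals $0$ for $s_l\le-2$, equals $\phi$ for $|s_l|\le1$, and equals $h$ for $s_l\ge2$. At most one summand has $|s_l|<2$. Second derivatives involving $\tau$ are $O(1/Q)$. So for large $Q$, the function $\Phi$ is $C$-smooth and has bounded gradient.

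Start from $\tau_0=-\nu t_0$ and $\zeta_0=0$. We show by induction on time that $\partial_\tau\Phi_0=0$ at every iterate. As long as this holds, (7) gives $\delta\tau_t=\nu(1-\beta^{t+2})$. Hence, at time $t$,

$$s_l=\frac{t-t_l+O(1)}{Q^5}.\tag{14}$$

Until time $t_0$, the variable $\zeta$ stays at rest at the origin, and the claim holds.

*Free motion.* Call the motion of the state $\Sigma=(\zeta,m)$ *free* when the gradient in $\zeta$ is $\lambda\zeta$. Free motion is given by a linear map $W$. On a scalar coordinate with rate $\eta$, its matrix is

$$\begin{pmatrix}1-\eta(1+\beta)\lambda&-\eta\beta^2\\ \lambda&\beta\end{pmatrix}.$$

The eigenvalues are $1-\eta\lambda/a+O(\lambda^2)$ and $\beta+O(\lambda)$. They are distinct at $\lambda=0$, so the eigenvector bases are uniformly well conditioned for small $\lambda$. Also $(W-I)(p_e,0)=O(\lambda)$. Therefore, for some $C_1\ge1$,

$$\|W^t\|\le C_1e^{-c_1\lambda t},\qquad\|W^t\Sigma-(p_e,0)\|\le C_1\|\Sigma-(p_e,0)\|+O(\lambda t).\tag{15}$$

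*One cycle.* By Lemma 4 and continuity, there are $T_1\ge1$ and $0<\varepsilon_1<\min\{\varepsilon,r\}$, both independent of $Q$, with the following property for large $Q$. If $\|\Sigma\|\le\varepsilon_1$ at a kick in direction $e$, then $T_1$ steps on $\phi+\lambda\psi$ bring the state within $r/(2C_1)$ of $(p_e,0)$.

Assume that $\|\Sigma_{t_l}\|\le\varepsilon_1$. For large $Q$, the cycle has four phases.

1. During the first $T_1$ steps, (14) gives $|s_l|<1$. Thus $\Phi_0=lh+\phi$ near the iterates, and the state arrives within $r/(2C_1)$ of $(p_e,0)$.
2. For the next $3Q^5$ steps, free motion stays at distance less than $r$ from $p_e$, by (15) and $\lambda Q^5\to0$. There $\phi=h$, so $\Phi_0=(l+1)h$ locally, and the motion is indeed free. At the end, $s_l>2$.
3. Until time $t_{l+1}-3Q^5$, we have $\Phi_0=(l+1)h$ for all $\zeta$. By (15), free motion has norm $O(1)$, so it stays where $\psi$ is quadratic. From time $t_l+R/2$ on, its norm is $O(e^{-c_1Q/3})$, which is less than $\varepsilon_1$.
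4. From then until time $t_{l+1}$, we have $s_{l+1}<1$, and $\phi$ vanishes near $\zeta_t$. So $\Phi_0$ is still locally constant, the motion stays free, and $\|\Sigma_{t_{l+1}}\|\le\varepsilon_1$.

In every phase $\partial_\tau\Phi_0=0$, which completes the induction.

During cycle $l$ we have $\Phi_0\ge lh-\sup|\phi|$. The term $\lambda\psi$ is nonnegative. The linear term falls by at most $a\nu^2/\eta_*=O(Q^{-8})$ per step, which is less than $h/(2R)$ for large $Q$. ∎

### B.4. The Finite Sum

**Lemma 6.** *There are universal constants $C_0\ge30$ and $c_0>0$ with the following property. Let $n\ge2B$, $G>0$, $M_k>0$ and $\bar M_k\ge0$. Suppose that a layer $j$ satisfies*

$$D_jG^2\le\frac{c_0}B\Big(N_jM_jG^2+\sum_kN_k\bar M_k\Big).\tag{16}$$

*Then there is a finite-dimensional $C_0$-smooth function $f=\frac1n\sum_if_i$, bounded below, with*

$$\|\nabla_kf_i-\nabla_kf\|^2\le M_k\|\nabla_kf\|^2+\bar M_k\quad\text{everywhere, for all }i,k.\tag{17}$$

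*From a suitable starting point and for every batch sequence, $\|\nabla_jf(w_t)\|\ge G$ for all $t$, and $\liminf f(w_t)/t>0$.*

*Proof.* Let $\mathbf e_1,\dots,\mathbf e_n$ be the standard basis of $\mathbb R^n$, and let $\xi_i=\frac1n\mathbf 1-\mathbf e_i$. Then $\|\xi_i\|\le1$ and $\sum_i\xi_i=0$. For every set $I$ of $B$ indices,

$$\frac1B\sum_{i\in I}\xi_i=-b\,e_I,\qquad\text{where }\|e_I\|=1\text{ and }b^2=\frac1B-\frac1n\ge\frac1{2B}.$$

Take $\mathcal E=\{e_I\}$ and

$$\sigma_k^2=\frac{c_2}B\big(\bar M_k+M_jG^2\,\mathbf 1_{k=j}\big).$$

We will choose the universal constant $c_2$ first, then $\varepsilon$, and finally a common large $Q$ in Lemma 5.

*The average loss.* Let $F$ be the sum of the following functions of disjoint variables:

- the rotor $E(u)$;
- for each $k$ with $\sigma_k>0$, $R$ ratchets with kick size $\sigma_k$ and first kick times $0,\dots,R-1$;
- for each layer, a linear function of one extra coordinate, with slope $\varepsilon_0=G\sqrt{D_j/K}$.

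Since the variables are disjoint, $F$ is $C_0$-smooth for a universal $C_0$.

Consider the trajectories on $F$ in which every ratchet is kicked on schedule. The extra coordinates together lower $F$ by at most $K\varepsilon_0^2=D_jG^2$ per step. By Lemmas 3 and 5,

$$F(w_t)\ge t\Big(c\sum_kN_k\sigma_k^2-CD_jG^2\Big)-A',$$

where $A'$ does not depend on $t$ or the kick directions. By (16), the slope is positive if $c_0$ is small relative to $c_2$. Add a constant to $F$ so that $F(w_t)\ge2$ on all these trajectories.

Choose $0<\rho\le G/180$ so that the balls of radius $3\rho$ around the rotor points $u_t$ are disjoint. Define the open set

$$\Omega=\{w:\ F(w)>-1,\ \ \|u-u_t\|<3\rho\text{ for some }t\}.$$

On $\Omega$, the function $F$ is bounded below and $\nabla F$ is bounded. Lemma 1 and (11) give a $C_0$-smooth function $f$, bounded below, that equals $F$ on $\Omega$. Since $E$ is $30$-smooth, on $\Omega$ we have

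$$\|\nabla_jf\|\ge G/2,\qquad\|\nabla_kf\|\ge\varepsilon_0\ \text{ for all }k.\tag{18}$$

*The sample losses.* Let $y^{k,t}$ be the $y$-variable of the layer-$k$ ratchet that is scheduled at time $t$. Set $f_i=f+\Psi_i$, where

$$\Psi_i(w)=\theta(F(w))\sum_{t\ge0}\chi\Big(\frac{u-u_t}\rho\Big)\sum_{k:\,\sigma_k>0}\frac{\sigma_k}b\,\chi\Big(\frac{y^{k,t}}\varepsilon\Big)\langle\xi_i,y^{k,t}\rangle.\tag{19}$$

Near any point, at most one $t$ contributes. So $\Psi_i$ is continuously differentiable. It is supported in $\Omega$, and $\sum_i\Psi_i=0$. On $\Omega$, the product rule gives

$$\|\nabla_k\Psi_i\|\le\frac{C_2\sigma_k}b+C_2\,\varepsilon\Big(\sum_l\frac{\sigma_l}b\Big)\Big(\frac1\rho+\|\nabla_kf\|\Big),$$

with $C_2$ universal. Take $c_2=1/(32C_2^2)$. By (18), we can choose $\varepsilon$, independently of $Q$, so that the second term is at most $\frac12\sqrt{M_k}\,\|\nabla_kf\|$ for every $k$. Then

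$$\|\nabla_k\Psi_i\|^2\le\tfrac18\big(\bar M_k+M_jG^2\mathbf 1_{k=j}\big)+\tfrac12M_k\|\nabla_kf\|^2 .$$

Together with (18), this proves (17) on $\Omega$. Outside $\Omega$, the left side of (17) is zero.

*The iterates.* Suppose that mNAG has followed a scheduled trajectory up to time $t$. Then $u=u_t$, $F(w_t)\ge2$ and $\|y^{k,t}\|<\varepsilon$. So all cutoffs in the $t$-th term of (19) equal $1$ near $w_t$.

The batch gradient is therefore $\nabla F(w_t)$ plus the kick $-\sigma_ke_{I_t}$ in each $y^{k,t}$. By induction, every batch sequence produces a scheduled trajectory. Along it $f=F$ grows linearly, and the rotor gives $\|\nabla_jf(w_t)\|\ge G$. ∎

### B.5. Proofs of the Lower Bounds

Running mNAG with rates $\eta_k$ on the functions $f_i/C_0$ is the same as running it with rates $\eta_k/C_0$ on the $f_i$. We therefore apply Lemmas 3 and 6 with rates $\eta_k/C_0$, and divide the resulting functions by $C_0$. This is allowed whenever $\eta_*\le4a$.

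The rescaled loss is $1$-smooth, and (17) is preserved. The gradient norms and the coefficients $D_k,N_k$ change only by universal factors. Any layer that is not used receives one idle coordinate.

**Proof of Theorem 3.** For (i), apply Lemma 1 to the first $T$ triples of the rotor trajectory, and take all $f_i=f$. By (11) and $D_jT\ge1$, the initial gap is at most $CG^2D_jT$. Choose $G^2=\Delta_0/(CD_jT)$.

For (ii), apply Lemma 6 with

$$G^2=\frac{c}{BD_j}\sum_kN_k\bar M_k ,$$

which satisfies (16) for small $c$. Returning to the original coordinates gives both statements. ∎

**Proof of Theorem 1.** Suppose first that $\eta_*\le4a$. By (5), some layer $j$ has

$$\frac{N_jM_j}{BD_j}\ge S-4 .$$

If $S$ exceeds a universal constant, then (16) holds for the rescaled rates, with $G=1$ and all $\bar M_k=0$. Lemma 6 gives the required problem.

If $\eta_*>4a$, no noise is needed. In one coordinate of layer $*$, prescribe the gradient $-1$ at every iterate. By (7), the steps $d_t$ are positive and tend to $\eta_*/a>4$. Prescribe values with

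$$\delta f_t=-d_t+d_t^2/4 .$$

These triples are $1$-compatible, because $\sum d_t^2\le(\sum d_t)^2$ over any interval of indices. The values are bounded below and grow linearly. Lemma 1 and (11) give $f$, and we take all $f_i=f$.

It remains to include a finite warmup, which replaces $\hat g_t$ by $\alpha_t\hat g_t$ in (7). The argument for $\eta_*>4a$ is unchanged. So are the bounds on the decrease of the linear functions, whose iterates remain uniformly separated. We make two modifications.

*Rotor.* Prescribe the gradient $g_{(t-T_w)_+}$ at time $t$. By linearity, the new step at time $t$ is the old step at time $t-T_w$ plus $b'_t(\eta_*H,-\eta_jG)$. Here the old step is taken to be zero for $t<T_w$. The numbers $b'_t\ge0$ are summable, and they are positive for $t<T_w$.

Since $\eta_jG\le\eta_*H$, the inequalities $|\delta y_t|\le\delta\tau_t$ and $\|\delta g_t\|\le3\,\delta\tau_t$ persist, and so does uniform separation. The lower bound on $E(u_t)$ changes only by an additive constant.

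*Ratchets.* Use first kick times $T_w,\dots,T_w+R-1$, and sum over $t\ge T_w$ in (19). Each $\zeta$ stays at rest during the warmup. The warmup changes each ratchet's $\tau_t$ by at most $\nu T_w$, so (14) still holds.

With these changes, the proofs of Lemmas 5 and 6 apply as written. ∎
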